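# A short proof of asymptotic normality for the sinc-kernel estimator of a quadratic regression functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the limit theorem of Bissantz and Holzmann (2007) for the sinc-kernel estimator of the integrated squared regression function, in their model with equidistant design and i.i.d. errors with finite fourth moment. The proof writes the smoother as a product of two contractions and evaluates no off-diagonal coefficient of the statistic. For a nonzero regression function we use the original smoothness and bandwidth assumptions. For the zero function the smoothing parameter need only satisfy $m\to\infty$ and $m/n\to0$.

*MSC:* Primary 62G08; 62G20; secondary 60F05

*Keywords:* Asymptotic normality; Quadratic form; Quadratic regression functional; Sinc kernel; Singular values

## 1. Introduction

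Let $f$ be a real function on $\mathbb R$ that vanishes outside $[-1,1]$. The data are

$$Y_k=f(t_k)+\varepsilon_k,\qquad t_k=k/n,\quad |k|\le n,$$

where the errors are i.i.d. with mean zero, variance $\sigma^2$ and finite fourth moment $\mu_4$. For $m>0$ put

$$K(u)=\frac{\sin(mu)}{\pi u}=\frac1{2\pi}\int_{-m}^m e^{-\mathrm i\omega u}\,d\omega. \tag{1}$$

The sinc-kernel estimators of $f$ and of $\|f\|^2=\int_{-1}^1f^2(t)\,dt$ are

$$\hat f_{n,m}(t)=\frac1n\sum_{|k|\le n}K(t-t_k)Y_k,\qquad \hat N_n^2=\int_{-1}^1\hat f_{n,m}^2(t)\,dt .$$

Under conditions on the growth of $m$ and the smoothness of $f$, Bissantz and Holzmann (2007, Theorem 3) showed that $\hat N_n^2$ is asymptotically normal, with rate $n/\sqrt m$ if $f=0$ and rate $\sqrt n$ otherwise. Their argument follows the plan of Dette (1999). For related results see Huang and Fan (1999) on local polynomial estimators, and Bissantz et al. (2005) on tests for band- or time-limited signals.

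The original proof, the only one known to us, treats the matrix of $\hat N_n^2$ entry by entry. For $f=0$ it expands a double sum of squared sinc integrals, bounds the eigenvalues by Gerschgorin's theorem, and invokes the central limit theorem of de Jong (1987). For $f\ne0$ it evaluates a triple sum with the help of two further lemmas and a uniform convergence theorem for $\hat f_{n,m}$.

Our aim is to remove these computations. In Section 2 we factor the smoother into two truncated Fourier transforms. This bounds both its largest singular value and the sum of its singular values. Given these two bounds, the asymptotic variance for $f=0$ is determined by the mean. In Section 3 we deduce the limit theorem; for $f\neq0$, a single two-sided inequality there controls both the bias and the linear term. The Appendix gives a direct proof of the central limit theorem for quadratic forms that we need. Beyond elementary Hilbert space facts, we quote only the theorems of Plancherel, Lyapounov and Slutsky and Lévy's continuity theorem.

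## 2. Spectral bounds

We write $\|\cdot\|$ for Euclidean and $L_2$ norms, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. Define $S:\mathbb C^{2n+1}\to L_2[-1,1]$ by

$$(Sy)(t)=n^{-1/2}\sum_{|k|\le n}y_kK(t-t_k),$$

and let $B=S^*S$. This is a real, symmetric, positive semidefinite matrix, and

$$n\hat N_n^2=\|SY\|^2=Y^{\mathrm T}BY,\qquad b_{j,k}=\frac1n\int_{-1}^1K(t-t_j)K(t-t_k)\,dt .$$

**Theorem 1.** *Let $2\le m\le n$. Then the eigenvalues of $B$ lie in $[0,1]$, its diagonal entries lie in $[0,m/(\pi n)]$, and, with absolute implied constants,*

$$\operatorname{tr}B=2m/\pi+\mathrm O(\log m),\qquad \operatorname{tr}B^2=2m/\pi+\mathrm O(\log m).$$

**Remark 1.** Thus $B$ behaves like a projection of rank about $2m/\pi$. For the continuous time- and band-limiting operator this phenomenon is classical (Landau and Pollak, 1962; Landau, 1967). The Fourier factorization of that operator, and the logarithmic integral in (3) below, are also standard; see Azimifard (2026, Theorems 2.2 and 4.3) for a recent account. There the trace of the square is computed directly. Since $B$ mixes sums and integrals, it is easier to obtain $\operatorname{tr}B^2$ from $\operatorname{tr}B$ and $\operatorname{tr}B^{1/2}$.

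**Proof of Theorem 1.** By (1) we have $S=TR$, where $R:\mathbb C^{2n+1}\to L_2[-m,m]$ and $T:L_2[-m,m]\to L_2[-1,1]$ are given by

$$(Ry)(\omega)=\frac1{\sqrt{2\pi n}}\sum_{|k|\le n}y_ke^{\mathrm i\omega t_k},\qquad (Th)(t)=\frac1{\sqrt{2\pi}}\int_{-m}^me^{-\mathrm i\omega t}h(\omega)\,d\omega .$$

The functions $(2\pi n)^{-1/2}e^{\mathrm i\omega t_k}$ are orthonormal on $[-\pi n,\pi n]\supset[-m,m]$, so $R$ is a contraction. So is $T$, by Plancherel's theorem. Hence the nonzero eigenvalues of $B$ have the form $s_l^2$ with $0<s_l\le1$.

The kernels of $R$ and $T$ have constant modulus, so $\|R\|_{\rm HS}^2=(2n+1)m/(\pi n)$ and $\|T\|_{\rm HS}^2=2m/\pi$. Choose orthonormal vectors $e_l$ with $Be_l=s_l^2e_l$. The functions $g_l=Se_l/s_l$ are then orthonormal as well, and the Cauchy–Schwarz inequality gives

$$\sum_l s_l=\sum_l\langle Re_l,T^*g_l\rangle\le\|R\|_{\rm HS}\|T\|_{\rm HS}\le 2m/\pi+1. \tag{2}$$

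By (1) and Plancherel's theorem, $\int_{\mathbb R}K^2=m/\pi$. This gives the bound on $b_{k,k}$. For $|u|\le2$, the number of design points with $|t_k+u|\le1$ is $\lfloor n(2-|u|)\rfloor+1\ge n(2-|u|)$. Therefore

$$
\begin{aligned}
\sum_l s_l^2=\operatorname{tr}B&=\int_{\mathbb R}K^2(u)\,\frac{\#\{|k|\le n:|t_k+u|\le1\}}{n}\,du\\
&\ge\frac{2m}\pi-\int_{\mathbb R}K^2(u)\min(|u|,2)\,du\ \ge\ \frac{2m}\pi-3-2\log(2m).
\end{aligned}\tag{3}
$$

In the last step we used $|K(u)|\le\min(m,1/|u|)$ and split the integral at $|u|=1/m$ and $|u|=2$.

Finally, for $0\le s\le1$,

$$3s^2-2s\le s^4\le s^2\le s,$$

where the first inequality is $s(1-s)^2(s+2)\ge0$. Summing over the $s_l$ and inserting (2) and (3), we obtain

$$2m/\pi-\mathrm O(\log m)\le\operatorname{tr}B^2\le\operatorname{tr}B\le2m/\pi+1.\qquad\square$$

## 3. Asymptotic normality

Let $\chi_f(\omega)=\int_{\mathbb R} e^{\mathrm i\omega t}f(t)\,dt$. For $f\ne0$ we impose the smoothness condition of Bissantz and Holzmann (2007).

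**Assumption 2.** There are $d\ge0$ and $\alpha>1/2$ such that $|\chi_f(\omega)|\le d|\omega|^{-(\alpha+1/2)}$ whenever $|\omega|\ge1$.

**Theorem 3.** *In the model of Section 1, let $n,m\to\infty$.*

(a) *If $f=0$ and $m/n\to0$, then*

$$nm^{-1/2}\hat N_n^2-2m^{1/2}\sigma^2/\pi\xrightarrow{\ D\ }N(0,4\sigma^4/\pi).$$

(b) *Let $f\neq0$ be Lipschitz continuous, supported in $[-1,1]$, and satisfy Assumption 2. If $m^2/n\to0$ and $m^{-2\alpha}\sqrt n\to0$, then*

$$\sqrt n\,(\hat N_n^2-\|f\|^2)\xrightarrow{\ D\ }N(0,4\sigma^2\|f\|^2).$$

**Remark 2.** This contains Theorem 3 of Bissantz and Holzmann (2007). Part (b) is their statement, while for (a) they assume the stronger conditions $\log(n)/\sqrt m\to0$ and $m^{3/2}/n\to0$.

**Remark 3.** Part (b) requires $\|E\hat f_{n,m}\|^2=\|f\|^2+\mathrm o(n^{-1/2})$. Their Lemma 5 states this as a consequence of $\|E\hat f_{n,m}-f\|^2=\mathrm o(n^{-1/2})$, which by itself bounds the cross term only by $\mathrm o(n^{-1/4})$. Equation (6) below supplies the estimate needed for that term.

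**Proof of Theorem 3.** If $\sigma=0$, all noise terms below vanish. Otherwise we divide the data by $\sigma$, so we may take $\sigma=1$. We may also assume $2\le m\le n$. For a real symmetric matrix $M$, independence of the errors gives $E\,\varepsilon^{\mathrm T}M\varepsilon=\operatorname{tr}M$ and

$$\operatorname{Var}(\varepsilon^{\mathrm T}M\varepsilon)=2\sum_{j\ne k}M_{j,k}^2+(\mu_4-1)\sum_kM_{k,k}^2\le2\mu_4\operatorname{tr}M^2. \tag{4}$$

(a) Let $D$ be the diagonal part of $B$, and put $C=(B-D)/\sqrt m$. Then

$$nm^{-1/2}\hat N_n^2-2m^{1/2}/\pi=\varepsilon^{\mathrm T}C\varepsilon+m^{-1/2}\big(\varepsilon^{\mathrm T}D\varepsilon-2m/\pi\big).$$

By Theorem 1, $\operatorname{tr}D=2m/\pi+\mathrm O(\log m)$ and $\operatorname{tr}D^2=\mathrm O(m^2/n)$. The last term in the display therefore has mean $\mathrm O(m^{-1/2}\log m)$ and, by (4), variance $\mathrm O(m/n)$. So it tends to zero in probability. Theorem 1 also gives

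$$\|C\|_{\rm op}\le2/\sqrt m\to0,\qquad \operatorname{tr}C^2=(\operatorname{tr}B^2-\operatorname{tr}D^2)/m\to2/\pi .$$

Hence $\varepsilon^{\mathrm T}C\varepsilon\xrightarrow{D}N(0,4/\pi)$ by Lemma 4 in the Appendix, and (a) follows.

(b) Put $v=n^{-1/2}(f(t_k))_{|k|\le n}$ and $\delta=m/n+m^{-2\alpha}$. The two conditions on $m$ say precisely that $\sqrt n\,\delta\to0$.

If $h$ has Lipschitz constant $\Lambda$ on $[-1,1]$, the Riemann sum $n^{-1}\sum_k h(t_k)$ differs from $\int_{-1}^1h$ by at most $(\Lambda+\sup|h|)/n$. Taking $h=f^2$, and then $h(t)=f(t)e^{\mathrm i\omega t}$, we find

$$\|v\|^2=\|f\|^2+\mathrm O(1/n),\qquad \sup_{|\omega|\le m}\big|\sqrt{2\pi}\,(Rv)(\omega)-\chi_f(\omega)\big|=\mathrm O(m/n). \tag{5}$$

The function $\chi_f$ is bounded. By Assumption 2 it is therefore integrable, and $\int_{|\omega|>m}|\chi_f|^2=\mathrm O(m^{-2\alpha})$. Since $T^*f=\chi_f/\sqrt{2\pi}$ on $[-m,m]$, (5) and Plancherel's theorem yield

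$$\langle Sv,f\rangle=\langle Rv,T^*f\rangle=\frac1{2\pi}\int_{-m}^m|\chi_f(\omega)|^2\,d\omega+\mathrm O(m/n)=\|f\|^2+\mathrm O(\delta). \tag{6}$$

Because $\|Sv-f\|^2\ge0$ and $S$ is a contraction,

$$2\langle Sv,f\rangle-\|f\|^2\le\|Sv\|^2=v^{\mathrm T}Bv\le\|v\|^2 .$$

By (5) and (6), both outer terms equal $\|f\|^2+\mathrm O(\delta)$. As the eigenvalues of $I-B$ lie in $[0,1]$, we conclude that

$$v^{\mathrm T}Bv=\|f\|^2+\mathrm O(\delta),\qquad \|v-Bv\|^2\le v^{\mathrm T}(I-B)v=\mathrm O(\delta). \tag{7}$$

Now substitute $Y=\sqrt n\,v+\varepsilon$ into $n\hat N_n^2=Y^{\mathrm T}BY$:

$$\sqrt n\,(\hat N_n^2-\|f\|^2)=2v^{\mathrm T}\varepsilon+\sqrt n\,(v^{\mathrm T}Bv-\|f\|^2)+2(Bv-v)^{\mathrm T}\varepsilon+n^{-1/2}\varepsilon^{\mathrm T}B\varepsilon .$$

By (7), the second term on the right is $\mathrm O(\sqrt n\,\delta)$, and the third is centred with variance $\mathrm O(\delta)$. The fourth is nonnegative with mean $n^{-1/2}\operatorname{tr}B=\mathrm O(m/\sqrt n)$. All three tend to zero in probability. Since $\|v\|^2\to\|f\|^2>0$ and $\sum_kv_k^4=\mathrm O(1/n)$, Lyapounov's theorem gives $2v^{\mathrm T}\varepsilon\xrightarrow{D}N(0,4\|f\|^2)$. $\square$

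## Appendix

The following lemma is known. It follows from Theorem 5.2 of de Jong (1987); for quantitative results on such forms see Götze and Tikhomirov (1999). We prove it by the characteristic function version of the method of Stein (1972), which goes back to Tikhomirov (1980).

**Lemma 4.** *Let the $\varepsilon_k$ be i.i.d. with mean zero, variance one and fourth moment $\mu_4<\infty$. Let $C=C_n=(c_{j,k})$ be real symmetric matrices with zero diagonal such that $\|C\|_{\rm op}\to0$ and $\operatorname{tr}C^2\to\tau\in(0,\infty)$. Then $W=\varepsilon^{\mathrm T}C\varepsilon\xrightarrow{D}N(0,2\tau)$.*

**Proof.** Below, $\kappa$ denotes constants that depend only on $\mu_4$. For real $u$, Taylor's formula gives

$$\big|E[(\varepsilon_j-\mathrm iu)e^{\mathrm iu\varepsilon_j}]\big|=\big|E[\varepsilon_j(e^{\mathrm iu\varepsilon_j}-1-\mathrm iu\varepsilon_j)]-\mathrm iu\,E[e^{\mathrm iu\varepsilon_j}-1]\big|\le\kappa u^2. \tag{8}$$

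Put $L_j=\sum_kc_{j,k}\varepsilon_k$ and $V=\sum_jL_j^2=\varepsilon^{\mathrm T}C^2\varepsilon$, and note that $W=\sum_j\varepsilon_jL_j$. Neither $L_j$ nor $W_j=W-2\varepsilon_jL_j$ involves $\varepsilon_j$. For real $x$ we may thus apply (8) with $u=2xL_j$, conditionally on $(\varepsilon_k)_{k\ne j}$. Multiplying the conditional expectation by $L_je^{\mathrm ixW_j}$, taking expectations and summing over $j$, we obtain

$$\big|E[(W-2\mathrm ixV)e^{\mathrm ixW}]\big|\le\kappa x^2\sum_jE|L_j|^3. \tag{9}$$

Let $r_j=(\sum_kc_{j,k}^2)^{1/2}\le\|C\|_{\rm op}$. Expanding the fourth power shows that $EL_j^4\le(3+\mu_4)r_j^4$, so

$$\sum_jE|L_j|^3\le\kappa\sum_jr_j^3\le\kappa\|C\|_{\rm op}\operatorname{tr}C^2\to0 .$$

Moreover, $EV=\operatorname{tr}C^2\to\tau$, and by (4),

$$\operatorname{Var}V\le2\mu_4\operatorname{tr}C^4\le2\mu_4\|C\|_{\rm op}^2\operatorname{tr}C^2\to0 .$$

Hence $E|V-\tau|\to0$. For $\varphi_n(x)=Ee^{\mathrm ixW}$, inequality (9) now shows that $\varphi_n'(x)+2\tau x\varphi_n(x)\to0$ uniformly on bounded intervals. The same is then true of the derivative of $e^{\tau x^2}\varphi_n(x)$. Since $\varphi_n(0)=1$, it follows that $\varphi_n(x)\to e^{-\tau x^2}$ for every $x$, and Lévy's continuity theorem completes the proof. $\square$
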